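\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\rrr}{\mathbf{r}}
\newcommand{\uuu}{\mathbf{u}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\DD}{\bm{D}}
\newcommand{\F}{\bm{F}}
\newcommand{\I}{\bm{I}}
\newcommand{\LL}{\bm{L}}
\newcommand{\M}{\bm{M}}
\newcommand{\RR}{\bm{R}}
\newcommand{\UU}{\bm{U}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Vol}{\mathrm{Vol}}

\title{Spectral gap based clustering by folding the Fiedler-carpet}
\author{Claude}
\date{Autonomous unpublished manuscript}

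\begin{document}
\maketitle

\section*{Abstract}

A theorem of Bolla, Winstein, You, Seidl, and Abdelkhalek states that the
optimal $(k-1)$-dimensional vertex representatives of an edge-weighted graph
can be divided into $2^{k-1}$ clusters whose inner variances sum to at most
$(\lambda_1+\dots+\lambda_{k-1})/\lambda_k$, where the $\lambda_j$ are the
positive eigenvalues of the normalized Laplacian in non-decreasing order.
A one-page proof is given, which works for all $k$ at once and uses only linear
algebra and Brouwer's fixed point theorem on a ball. The clusters are given by
the sign patterns of the fixed point. The same proof applies to arbitrary
representatives in any dimension. The hypercube shows that exponentially many
clusters are needed.

\noindent
\textbf{Keywords}: normalized Laplacian, spectral gap, weighted $k$-variance,
Fiedler-carpet, Brouwer's fixed point theorem.

\noindent
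\textit{MSC2020}: 05C50, 62H30, 55M20.

\section{Introduction}

The use of Laplacian eigenvectors for partitioning a graph goes back to
M.~Fiedler~\cite{Fiedler}. In today's practice, the vertices are represented by
their coordinates in a few eigenvectors, and the $k$-means algorithm is run on
the resulting points. A gap in the spectrum
$0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ of the normalized Laplacian is
taken as a sign that the points form tight clusters. For one eigenvector, this
was justified by M.~Bolla and G.~Tusn\'ady~\cite{BT}, who found two clusters
with inner variances summing to at most $\lambda_1/\lambda_2$.

Later, Kwok et al.~\cite[Lemma 3.1]{KLLOT} approximated a scalar function on
the vertices by one taking $O(k)$ values, with squared error at most a constant
times its energy divided by $\lambda_k$. For several eigenvectors, the
$k$-means objective was bounded in terms of the $k$-way expansion of the graph,
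see e.g.~\cite{PSZ}. Bolla, Winstein, You, Seidl, and Abdelkhalek~\cite{carpet}
named the collection of the first $k-1$ non-trivial eigenvectors the
\textit{Fiedler-carpet}, and gave for it the purely spectral bound
$(\lambda_1+\dots+\lambda_{k-1})/\lambda_k$, with $2^{k-1}$ clusters. Theirs is
the only earlier argument for this bound that we know of. It rests on locating
a root of a piecewise linear map by a long case analysis, and for $k>2$ some of
its steps are incomplete (see the remarks in Section~\ref{main}).

Our aim is a short and complete proof. From~\cite{BT,carpet} we take the idea
of \textit{folding}: passing to absolute values does not increase the energy,
and it preserves the variance on any set where the signs are constant.
Making trial functions orthogonal to low eigenfunctions by a topological
argument is also a classical device, see Weinberger~\cite{Weinberger} and, in
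combination with folding, Nadirashvili~\cite{Nadirashvili}. The new step is
that we fold an unknown matrix in place of the eigenvectors, and choose it so
that its contribution cancels. The resulting equation, in which the unknown
appears together with its absolute value, resembles the abs-normal form of
piecewise linear maps~\cite{Griewank}. No result of these papers is used.

Section~\ref{pre} fixes the notation and recalls the standard facts needed.
Section~\ref{main} contains the theorem, its proof, and a comparison
with~\cite{carpet}. Arbitrary representatives and two examples are treated in
Section~\ref{appl}, and Section~\ref{sum} sums up.

\section{Energy and inner variances versus spectra}\label{pre}

Let $G=(V,\W)$ be a connected edge-weighted graph on $V=\{1,\dots,n\}$, where
$\W=(w_{il})$ is symmetric and nonnegative, with zero diagonal. The weights are
scaled so that the generalized degrees $d_i=\sum_l w_{il}>0$ sum to $1$. Put
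$\DD=\diag(d_1,\dots,d_n)$ and $\LL=\DD-\W$. The \textit{normalized Laplacian}
$\DD^{-1/2}\LL\DD^{-1/2}$ has eigenvalues
$0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$. Choose corresponding
orthonormal eigenvectors $\uuu_j$ and put $\x_j=\DD^{-1/2}\uuu_j$, with
$\x_0=\1$. The optimal $(k-1)$-dimensional vertex representatives are the rows
of $\X_{k-1}^*=(\x_1,\dots,\x_{k-1})$.

Let $\F$ be any real matrix with $n$ rows $\rrr_1,\dots,\rrr_n$, and let
$P=(V_1,\dots,V_N)$ be a partition of $V$. The \textit{inertia}, the
\textit{energy}, and the \textit{sum of the inner variances} of $\F$ are
\begin{equation}\label{forms}
\begin{aligned}
 \|\F\|_{\DD}^2 &=\sum_{i=1}^n d_i\|\rrr_i\|^2 , \\
 Q(\F) &=\sum_{i<l} w_{il}\|\rrr_i-\rrr_l\|^2=\tr(\F^T\LL\F), \\
 S_P^2(\F) &=\sum_{a=1}^N\sum_{i\in V_a} d_i\|\rrr_i-\cc_a\|^2 ,
\end{aligned}
\end{equation}
where $\cc_a=\frac1{\Vol(V_a)}\sum_{i\in V_a}d_i\rrr_i$ and
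$\Vol(V_a)=\sum_{i\in V_a}d_i$. Note that
\begin{equation}\label{anova}
 S_P^2(\F)=\|\F\|_{\DD}^2-\sum_{a=1}^N\Vol(V_a)\|\cc_a\|^2\le\|\F\|_{\DD}^2 .
\end{equation}
The \textit{weighted $N$-variance} $S_N^2(\F)$ is the minimum of $S_P^2(\F)$
over the partitions into at most $N$ nonempty parts. Splitting a part never
increases $S_P^2$, so for $N\le n$ one may equally ask for exactly $N$ parts.

Three standard facts will be used.
\begin{itemize}
\item[(A)] Each quantity in~\eqref{forms} is the sum of its values on the
columns of $\F$. Each is unchanged if $\F$ is multiplied from the right by an
orthogonal matrix, as this applies the same linear isometry to all the rows.

\item[(B)] For $\X=\X_{k-1}^*$ we have $\X^T\DD\1=\0$, $\X^T\DD\X=\I$, and
$Q(\X)=\sum_{j=1}^{k-1}\lambda_j$. If $\RR^T\DD\1=\0$ and $\RR^T\DD\X=\0$, then
the columns of $\RR$ are combinations of $\x_k,\dots,\x_{n-1}$, and so
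$Q(\RR)\ge\lambda_k\|\RR\|_{\DD}^2$.

\item[(C)] (Brouwer~\cite{Brouwer}.) A continuous map of a closed ball of a
finite-dimensional Euclidean space into itself has a fixed point.
\end{itemize}

\section{Folding the Fiedler-carpet: clusters from a fixed point}\label{main}

The following is Theorem~1 of~\cite{carpet}. The assumption
$\lambda_{k-1}<\lambda_k$ made there is not needed.

\begin{theorem}\label{gap}
For every connected edge-weighted graph with $\sum_{i=1}^n d_i=1$, and every
$2\le k\le n-1$,
$$
 S_{2^{k-1}}^2(\X_{k-1}^*)\le\frac{\sum_{j=1}^{k-1}\lambda_j}{\lambda_k}.
$$
\end{theorem}

\begin{proof}
Write $m=k-1$ and $\X=\X_{k-1}^*$.

\smallskip\noindent
\textit{Fold and rotate.} Given an $n\times m$ matrix $\Z=(z_{ij})$, define
the $n\times m$ matrix $\Y$ by
$$
 y_{ij}=|z_{ij}|-b_j, \qquad b_j=\sum_{i=1}^n d_i|z_{ij}| ,
$$
so that $\Y^T\DD\1=\0$. The $2m\times m$ matrix $\M=(\X,\Y)^T\DD\X$ has upper
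block $\I$, hence it has rank $m$. Therefore $\UU=\M(\M^T\M)^{-1/2}$ depends
continuously on $\Z$, and its columns are an orthonormal basis of the column
space of $\M$. Complete it in any way to an orthogonal matrix
$(\UU,\UU_\perp)$, and put
$$
 T(\Z)=(\X,\Y)\,\UU, \qquad \RR=(\X,\Y)\,\UU_\perp .
$$
The map $T:\R^{n\times m}\to\R^{n\times m}$ is continuous. By (A), if $\Phi$ is
any of the three quantities in~\eqref{forms}, then
\begin{equation}\label{balance}
 \Phi(T(\Z))+\Phi(\RR)=\Phi(\X)+\Phi(\Y).
\end{equation}
Furthermore, $\RR^T\DD\1=\0$ and $\RR^T\DD\X=\UU_\perp^T\M=\0$, so (B) applies
to $\RR$.

\smallskip\noindent
\textit{Take a fixed point.} Let $\delta=\min_i d_i$. Since
$b_j^2\ge\sum_i d_i^2z_{ij}^2\ge\delta\sum_i d_iz_{ij}^2$,
Equation~\eqref{balance} for the inertia gives
$$
 \|T(\Z)\|_{\DD}^2\le\|\X\|_{\DD}^2+\|\Y\|_{\DD}^2
 =m+\|\Z\|_{\DD}^2-\sum_{j=1}^m b_j^2
 \le m+(1-\delta)\|\Z\|_{\DD}^2 .
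$$
Thus $T$ maps the ball $\|\Z\|_{\DD}^2\le m/\delta$ into itself. By (C), we can
fix a $\Z$ with $T(\Z)=\Z$.

\smallskip\noindent
\textit{Cluster by signs.} Let $P$ be the partition of the vertices according
to the sign patterns of the rows of $\Z$, with zero counted as positive. It has
at most $2^m$ parts. Within one part, each column of $\Y$ is a constant plus or
minus the corresponding column of $\Z$, so $S_P^2(\Y)=S_P^2(\Z)$. Also,
$Q(\Y)\le Q(\Z)$, because $\bigl||s|-|t|\bigr|\le|s-t|$. As $T(\Z)=\Z$,
Equation~\eqref{balance} for $S_P^2$ and for $Q$ now yields
$$
 S_P^2(\RR)=S_P^2(\X) \quad\textrm{and}\quad Q(\RR)\le Q(\X).
$$
Together with~\eqref{anova} and (B), this gives
\[
 S_P^2(\X)=S_P^2(\RR)\le\|\RR\|_{\DD}^2\le\frac{Q(\RR)}{\lambda_k}
 \le\frac{Q(\X)}{\lambda_k}=\frac{\sum_{j=1}^{k-1}\lambda_j}{\lambda_k}.
 \qedhere
\]
\end{proof}

We add some remarks. References to the argument of~\cite{carpet} are to its
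arXiv version.
\begin{itemize}
\item
In~\cite{carpet}, a single trial vector $\y$ is used, with coordinates
$y_i=\sum_j|x_{ji}-a_j|-b$, where $x_{ji}$ is the $i$th coordinate of $\x_j$.
Its orthogonality to the Fiedler-carpet is a nonlinear system for the
thresholds $a_j$. Solvability is argued in an appendix, through eight boundary
cases and four orientations of the eigenvectors when there are two thresholds,
and in outline when there are more. In the proof above, orthogonality holds for
every $\Z$ by construction, and the invariance of the ball is a one-line
estimate.

\item
For $k>2$, adding the folded coordinates into one vector causes two further
difficulties. First, the variance of $\y$ is taken to be at least
$S_{2^{k-1}}^2(\X_{k-1}^*)$ without treating the covariances of the summands.
Second, $|y_i-y_l|$ is bounded by the $\ell_1$ distance of the representatives,
whereas the last step uses their Euclidean distance, for which the bound can
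fail. For example, take the grid on $\{-1,0,1\}^2$, with the four edges at the
center twice as heavy as the others. Here $\lambda_1=\lambda_2=\frac12$ and
$\lambda_3=1$, the vertex $(s,t)$ is represented by $\sqrt2\,(s,t)$, and
orthogonality forces $a_1=a_2=0$. Between the center and a corner, $\y$ changes
by $2\sqrt2$, while the representatives are at distance $2$. Neither difficulty
arises with the matrix $\RR$, whose columns are kept separate.

\item
The proof shows that a good partition exists. We make no claim about finding
the fixed point efficiently.
\end{itemize}

\section{Applications}\label{appl}

The proof makes little use of the optimality of the representatives, and it
gives the following vector-valued counterpart of the step function
approximation in~\cite{KLLOT}.

\begin{theorem}\label{general}
Under the assumptions of Theorem~\ref{gap}, every real $n\times p$ matrix $\F$
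satisfies
$$
 S_{2^{k-1}}^2(\F)\le\frac{Q(\F)}{\lambda_k}.
$$
\end{theorem}

\begin{proof}
Translating the rows changes neither side, so assume $\F^T\DD\1=\0$. For
$\varepsilon>0$, put $\F_\varepsilon=(\varepsilon\X,\F)$, and repeat the proof
of Theorem~\ref{gap} with $(\F_\varepsilon,\Y)$ in place of $(\X,\Y)$. The
matrices $\Z$ and $\Y$ are still $n\times m$, and
$\M=(\F_\varepsilon,\Y)^T\DD\X$ has rank $m$, its upper block being
$\varepsilon\I$. Equation~\eqref{balance} holds with $\Phi(\F_\varepsilon)$ in
place of $\Phi(\X)$, and the invariant ball is
$\|\Z\|_{\DD}^2\le\|\F_\varepsilon\|_{\DD}^2/\delta$. We obtain
$$
 S_{2^m}^2(\F)\le S_{2^m}^2(\F_\varepsilon)\le
 \frac{Q(\F_\varepsilon)}{\lambda_k}
 =\frac{Q(\F)+\varepsilon^2Q(\X)}{\lambda_k},
$$
and it remains to let $\varepsilon\to0$.
\end{proof}

Two examples show how far the estimates could be improved.
\begin{itemize}
\item
\textit{The complete graph.} With equal weights, all positive eigenvalues
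coincide. For $\F=\X_{n-1}^*$ we thus have $Q(\F)/\lambda_k=n-1$. The
representatives form a regular simplex with squared side length $2n$, so a
cluster of $s$ vertices contributes $s-1$ to $S_P^2(\F)$. Hence
$S_{2^{k-1}}^2(\F)=n-2^{k-1}$ for $n\ge2^{k-1}$. Letting $n\to\infty$ shows that,
for each $k$, the constant factor $1$ in Theorem~\ref{general} is best possible.

\item
\textit{The hypercube.} Take the hypercube on $\{-1,1\}^m$ with equal weights,
where $m=k-1\ge2$. Then $\lambda_1=\dots=\lambda_m=2/m$ and $\lambda_k=4/m$, so
the bound of Theorem~\ref{gap} is $m/2$. Up to an orthogonal transformation,
each vertex is its own representative. We follow the usual proof of the level-1
inequality, cf.~\cite{ODonnell}. For a cluster $V_a$ of volume $v_a$ and center
$\cc_a$, Jensen's inequality gives
$$
 v_a e^{\|\cc_a\|^2}\le\sum_{i\in V_a}d_i e^{\langle\cc_a,\rrr_i\rangle}
 \le\prod_{j=1}^m\cosh c_{aj}\le e^{\|\cc_a\|^2/2},
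$$
that is, $\|\cc_a\|^2\le2\ln(1/v_a)$. By~\eqref{anova}, any partition into $N$
parts has
$$
 S_P^2(\X_{k-1}^*)\ge m-2\sum_{a=1}^N v_a\ln(1/v_a)\ge m-2\ln N .
$$
So at least $e^{(k-1)/4}$ clusters are needed to reach the bound of
Theorem~\ref{gap}.
\end{itemize}

\section{Summary}\label{sum}

The estimate of~\cite{carpet} for the Fiedler-carpet holds as stated there,
with or without a spectral gap.
\begin{itemize}
\item
It follows from the single identity~\eqref{balance}, used three times. For the
inertia, the identity provides a fixed point. For the inner variances and the
energy, it transfers the problem to a matrix orthogonal to the first $k$
eigenvectors, where the Rayleigh bound applies.

\item
The same number of clusters suffices for any representation, with its energy in
the numerator, irrespective of its dimension.

\item
In the worst case, the number of clusters needed for the estimate lies between
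$e^{(k-1)/4}$ and $2^{k-1}$. We have not determined the exact rate of growth.
\end{itemize}

\end{document}
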